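\documentclass[sigplan,screen,nonacm]{acmart}
\setcopyright{none}
\newcommand{\ifl}{\mathit{ifl}}
\newcommand{\summ}[1]{\langle #1 \rangle}
\newcommand{\Ralloc}{\mathcal{R}_{\mathrm{alloc}}}

\begin{document}

\title{A Short Bisimulation Proof for Barrier-Free Per-Loop Semaphore Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{semaphore allocation, multi-engine synchronization, bisimulation, compiler correctness}

\begin{abstract}
Multi-engine accelerators enforce data dependencies with semaphores. Sung et al.\ gave a barrier-free, per-loop semaphore allocation for nested, dynamically bounded loops. They proved, in about 15K lines of Lean, that an allocated program is bisimilar to a specification that checks each dependency directly.

We give a short, self-contained proof of that theorem. We keep its hypotheses (per-loop allocation, allocatable dependencies, unique identifiers) and its published execution model (a common control-flow graph, in-order retirement, one wait per instruction, unbounded counters).

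The proof rests on one observation: in a reachable state, the semaphores and the retirement counts are determined by the loop counts, the engine positions and the in-flight lists. Written in those terms, the two systems apply the same test before issuing an instruction, and both directions of the bisimulation follow together. The argument takes three short lemmas. It is not machine-checked.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An accelerator such as AWS Trainium runs several pipelined instruction streams at once and orders them with semaphores. An instruction increments a shared counter when it retires, and a dependent instruction waits for the counter to reach a threshold. Inside a loop, that threshold changes from one iteration to the next. Sung, Shyamsunder, Zhang, Kroening and Choi~\cite{sung} compute it at runtime from two registers per loop, using one semaphore for each loop and engine. This removes the need for a barrier in every iteration.

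Their main theorem~\cite[\S7.4]{sung} says that this \emph{per-loop allocation} is exact. Suppose that identifiers are unique and that every dependency has one of three \emph{allocatable} forms. Then the allocated program is bisimilar to a specification in which an instruction can issue precisely when its dependency is satisfied. Loops may nest to any depth, and engines may disagree on trip counts. The only proof we know of is their Lean development of about 15K lines, which maintains an invariant on each system and a matching relation between the two. Their paper motivates the thresholds but prints neither the proof nor the two invariants.

We prove the theorem by discarding the state in which the two systems differ. We map both to a common \emph{summary} that omits the semaphores, the retirement counts and the per-iteration loop history. Each system, examined alone, turns out to run on its summary by the same rules. No side invariant has to be designed, no semaphore is ever compared with a retirement count, and only the rule for issuing an instruction needs a calculation.

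Under the hypotheses above, and in the model recalled in \S\ref{sec:background}, we give:
\begin{itemize}
\item A closed form, valid in both systems, for the sequence of retirements from a loop body (\S\ref{sec:summary}).
\item One test on summaries that is equivalent both to dependency satisfaction and to the semaphore wait (\S\ref{sec:test}).
\item A complete proof of the bisimulation theorem, with plain reachability as both side invariants (\S\ref{sec:correctness}).
\end{itemize}

\section{Motivating Example}
\label{sec:example}

In Figure~\ref{fig:example}, the consumer $c$ must wait for all executions of the producer $p$ in earlier iterations of \texttt{A}. Suppose that engine $e$ entered \texttt{B} twice in its first iteration of \texttt{A} and once in its second, and now stands at $c$ in its third. The specification consults this history and waits for $2+1=3$ retirements of $p$. The implementation waits for a semaphore shared by $x$, $p$ and $y$ to reach $8$.

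\begin{figure}[h]
\begin{verbatim}
      loop A:
        [engine e]  c
        loop B:
          [engine f]  x; p; y
\end{verbatim}
\caption{\textbf{A backward dependency.} The consumer $c$ depends on the producer $p$ with offset 1 on \texttt{A}.}
\label{fig:example}
\end{figure}

Engine $f$ retires its instructions in the order
\[
x\,p\,y\;\;x\,p\,y\;\;x\,p\,y\;\cdots,
\]
and the third $p$ is the eighth letter. Both systems therefore ask whether eight letters have retired.

This question can be answered without reading either system's record of retirements. If $f$ has entered \texttt{B} three times, has yet to issue the third $y$, and has only $p$ in flight, then $3\cdot 3-1-1=7$ letters have retired, and both systems block. The general proof repeats this calculation.

\section{Background}
\label{sec:background}

This section restates the model of~\cite[\S\S4, 5, 7 and App.~A]{sung}. We use the definitions of that paper and none of its results.

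\subsection{Programs and Core Steps}
\label{sec:core}

Finitely many engines execute a common tree of blocks, loops and conditionals. A block assigns each engine a finite list of datapath instructions. Each branch of a conditional counts as a loop that runs at most once per visit. The whole program is the body of a root loop $\top$, which every engine enters once, at time zero. The \emph{parent} of a loop or instruction is the nearest loop around it.

The hypotheses $\mathsf{UniqueLoopIds}$ and $\mathsf{UniqueInstrIds}$ say that each loop and each instruction occurs at a single place. In particular, an instruction has one parent and one engine.

Both systems have a \emph{core state} $(\mathit{ds},\mathit{cs},\kappa,\ifl)$. It consists of a shared datapath state $\mathit{ds}$ and, for each engine $e$, a control state $\mathit{cs}_e$, a continuation stack $\kappa_e$ (the \emph{position} of $e$), and an in-flight list $\ifl_e$. In a \emph{core step}, some engine $e$ does one of the following.
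\begin{itemize}
\item \textbf{Control.} At a header, $e$ evaluates the guard on $\mathit{cs}_e$ and either \emph{enters} a body or moves on. At the end of a body, it updates $\mathit{cs}_e$ and returns to the header, or moves on if the body was a branch. At the end of a block, it moves to the next statement.
\item \textbf{Issue.} If the next item of $e$ is an instruction that passes the system's \emph{issue test}, $e$ appends it to $\ifl_e$ and advances.
\item \textbf{Commit.} Any uncommitted entry of $\ifl_e$ applies its effect to $\mathit{ds}$ and is marked committed.
\item \textbf{Retire.} The head of $\ifl_e$ is removed, provided it is committed.
\end{itemize}
Each entry of a loop starts an \emph{iteration}, in which the engine passes through the body once, in order, and leaves only at the end.

\emph{Common initial states} agree on $\mathit{ds}$ and $\mathit{cs}$, place every engine at the start of the root body, and have empty in-flight lists. All stored counts, registers and semaphores start at zero. A \emph{run} is a sequence of steps from the initial state, and the states it visits are \emph{reachable}.

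\subsection{Specification}
\label{sec:spec}

The specification $P_s$ adds two tables to the core state. The entry $R(I)$ counts the retirements of instruction $I$. For a loop $P$ nested in a loop $S$, the entry $H_e(S,j,P)$ counts the times $e$ has so far entered $P$ during its $j$th iteration of $S$. By convention, $H_e(S,j,S)=1$.

Let $n_e(\ell)$ be the number of times $e$ has entered $\ell$, and let $\hat n_e(\ell)$ be the number of those entries since $e$ last entered the parent $\pi$ of $\ell$. Both are $1$ for the root. For other loops they can be read from $H$:
\[
n_e(\ell)=H_e(\top,1,\ell),\qquad \hat n_e(\ell)=H_e(\pi,n_e(\pi),\ell).
\]

A \emph{dependency} $(p,c,k)$ has a producer $p$, a consumer $c$ and an offset $k\ge 0$. An instruction has a single wait, so it is the consumer of at most one dependency. Throughout, $e$ is the engine of $c$ and $f$ is the engine of $p$; they may coincide. The loop $S$ is the innermost one containing both instructions, and $P$ is the parent of $p$.

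The \emph{target} of the dependency is $e$'s current iteration vector at $S$, with $k$ subtracted from its last coordinate. The dependency is \emph{satisfied} if the target has a non-positive coordinate, or if $R(p)$ is at least the number of $e$'s entries of $P$ in the iterations of $S$ lexicographically up to the target.

Iterations occur in lexicographic order, and the current vector has positive coordinates, the last being $\hat n_e(S)$. So the target has a non-positive coordinate exactly when $\hat n_e(S)\le k$, and otherwise it names the iteration $k$ before the current one. Satisfaction therefore reads
\begin{equation}
\label{eq:sat}
\hat n_e(S)\le k \quad\lor\quad R(p)\;\ge \sum_{j=1}^{n_e(S)-k} H_e(S,j,P).
\end{equation}
This is the specification's issue test for $c$. An instruction with no dependency always passes.

The hypothesis $\mathsf{Allocatable}$ says that each dependency has one of three forms:
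\begin{itemize}
\item[(a)] $P=S$, with any offset $k$.
\item[(b)] $P\ne S$, $k=0$, and $p$ comes before $c$ in the body of $S$.
\item[(c)] $P\ne S$, $k=1$, and $c$ comes before $p$ in the body of $S$.
\end{itemize}
Opposite branches of a conditional may be taken in either order.

\subsection{Implementation}
\label{sec:impl}

The implementation $P_i$ adds shared semaphores and engine-local registers to the core state. They hold natural numbers, with subtraction truncated at zero, and are disjoint from $\mathit{ds}$ and $\mathit{cs}$.

Blocks may also contain register operations, or \emph{regOps}. An engine whose next item is a regOp can always execute it, which changes only that engine's registers and position. It must do so before its next Control or Issue step.

Each instruction names one semaphore to wait on and one to increment when it retires. Its issue test is that the first is at least the engine's wait register $w$.

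\subsection{Allocation Relation}
\label{sec:alloc}

The hypothesis $\Ralloc(P_s,P_i)$ says that $P_i$ is a per-loop allocation of $P_s$. Written out, it has four parts.
\begin{itemize}
\item[(A1)] Erasing the regOps of $P_i$ leaves the statements of $P_s$, with the same engines, guards, control updates and instruction semantics.
\item[(A2)] Distinct pairs of a loop $\ell$ and an engine $g$ have distinct semaphores $s_{\ell,g}$. An instruction increments the semaphore of its parent and its engine.
\item[(A3)] On every engine, the body of each loop $\ell$ begins by incrementing two \emph{counters}, the registers $r_\ell$ and $\hat r_\ell$. For each child $\ell'$ of $\ell$, a reset $\hat r_{\ell'}:=0$ stands directly in that body, somewhere before $\ell'$. Nothing else writes a counter.
\item[(A4)] Each instruction is immediately preceded by regOps that set $w$. With no dependency, they set $w:=0$. For a dependency $(p,c,k)$, let $p$ be the $K$th of the $N$ instructions of $f$ with parent $P$. Then $c$ waits on $s_{P,f}$, and
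\[
w:=\mathsf{isGT}(\hat r_S,k)\cdot\bigl(N\cdot\mathit{expr}-(N-K)\bigr).
\]
Here $\mathit{expr}$ is $r_P-k$ if $P=S$ and $r_P$ otherwise, and $\mathsf{isGT}(u,v)$ is $1$ if $u>v$ and $0$ otherwise.
\end{itemize}
We assume $\Ralloc$, $\mathsf{Allocatable}$ and the two uniqueness hypotheses from here on.

\section{Defining the Summary}
\label{sec:summary}

An instruction or regOp standing directly in the body of $\ell$ is \emph{pending} if its engine is within an iteration of $\ell$ and has not yet passed it in that iteration. This depends only on the engine's position.

A counter has at most one pending update. Indeed, $r_\ell$ is updated at one place only, while the increment of $\hat r_\ell$ can be pending only inside $\ell$ and its reset only outside $\ell$.

The \emph{summary} of a state $\sigma$ of either system is
\[
\summ{\sigma}=(\mathit{ds},\mathit{cs},\kappa,\ifl,n,\hat n).
\]
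In the specification, $n$ and $\hat n$ are as in \S\ref{sec:spec}. In the implementation, we erase the regOps from $\kappa$, and define $n_e(\ell)$ and $\hat n_e(\ell)$ to be $e$'s registers $r_\ell$ and $\hat r_\ell$ with any pending update applied.

\subsection{Loop Counts}

\begin{lemma}[Entries]
\label{lem:entries}
Common initial states have equal summaries. In a run of either system, a step in which an engine $e$ enters $\ell$ adds $1$ to $n_e(\ell)$ and $\hat n_e(\ell)$, and sets $\hat n_e(\ell')$ to $0$ for each child $\ell'$ of $\ell$. There are no other changes to $n$ or $\hat n$.
\end{lemma}

\begin{proof}
In the specification, this is how $n$ and $\hat n$ evolve by definition. In the implementation, entering $\ell$ makes exactly these updates pending, by (A3). An update stops being pending only by being executed, which leaves $n$ and $\hat n$ unchanged. Initially the root's updates are pending on zero registers, so in both systems the counts are $1$ for the root and $0$ elsewhere.
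\end{proof}

In a reachable state of either system, then, $n$ and $\hat n$ are the true entry counts of the run.

\subsection{Retirements}

Fix a loop $P$ and an engine $f$. Let $I_1,\dots,I_N$ be the instructions of $f$ with parent $P$, in program order, and let $b$ be the word $I_1\cdots I_N$. Let $a$ be the number of these instructions that are pending, and let $z$ be the number of their occurrences in $\ifl_f$. Define
\begin{equation}
\label{eq:q}
q \;=\; N\cdot n_f(P)-a-z .
\end{equation}
This number is a function of the summary.

\begin{lemma}[Retirements]
\label{lem:retire}
At any point in a run of either system, the retirements of $I_1,\dots,I_N$ so far, listed in order, spell the first $q$ letters of $bbb\cdots$.
\end{lemma}

\begin{proof}
By uniqueness, these instructions are issued only in $f$'s iterations of $P$. There have been $n_f(P)$ of those, one after another. Each has issued $b$, except that an unfinished one lacks its last $a$ letters. So the issues spell the first $N\cdot n_f(P)-a$ letters of $bbb\cdots$. The list $\ifl_f$ is first-in, first-out, so the retirements are these issues without the last $z$.
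\end{proof}

\section{The Common Issue Test}
\label{sec:test}

For a dependency $(p,c,k)$, take $N$ and $q$ as above for the producer's parent $P$ and engine $f$, so that $p=I_K$. Put
\[
m=\begin{cases} n_e(P)-k & \text{if } P=S,\\ n_e(P) & \text{otherwise.}\end{cases}
\]

\begin{lemma}[Issue test]
\label{lem:test}
Consider a reachable state of either system in which $c$ is the next item of $e$. Then $c$ passes the issue test if and only if
\begin{equation}
\label{eq:common}
\hat n_e(S)\le k \quad\lor\quad q\ge N(m-1)+K .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Specification.} If $\hat n_e(S)\le k$, both \eqref{eq:sat} and \eqref{eq:common} hold, so assume $\hat n_e(S)>k$. Every entry of $P$ falls in exactly one iteration of $S$. The sum in \eqref{eq:sat} is therefore $n_e(P)$ minus the number of entries of $P$ in the last $k$ iterations of $S$, the current one included. That number is $k$ in case~(a). It is $0$ in case~(b), since $k=0$. It is $0$ in case~(c), since $e$ stands at $c$ and so has not entered $P$ in the current iteration. Hence the sum is $m$, and the test is $R(p)\ge m$.

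For $m\ge 1$, the $m$th occurrence of $I_K$ in $bbb\cdots$ is letter number $N(m-1)+K$. By Lemma~\ref{lem:retire}, $R(p)\ge m$ holds exactly when $q\ge N(m-1)+K$. For $m=0$ both inequalities hold, because $q\ge 0\ge K-N$.

\emph{Implementation.} By (A2) and Lemma~\ref{lem:retire}, $s_{P,f}=q$. The last regOps that $e$ executed were those of (A4) for $c$. While they ran, no increment was pending, because increments open their bodies. Nor was the reset of $\hat r_S$ pending, because $e$ was inside $S$. So they read $\hat r_S=\hat n_e(S)$ and $r_P=n_e(P)$.

If $\hat n_e(S)\le k$, then $w=0$ and the test passes. Otherwise $n_e(S)\ge\hat n_e(S)>k$, so $\mathit{expr}=m$ and
\[
w=\max\bigl(0,\;N(m-1)+K\bigr).
\]
Since $q\ge 0$, the test $q\ge w$ is equivalent to $q\ge N(m-1)+K$.
\end{proof}

\section{Correctness}
\label{sec:correctness}

\subsection{Proof of Correctness}

\paragraph{Simulation relation}
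The relation in~\cite[\S7.4]{sung} has the form
\[
\begin{aligned}
\sigma_s\sim\sigma_i \;\iff\; &\mathit{MatchStates}(\sigma_s,\sigma_i)\\
&\land\ \mathit{SpecInv}(\sigma_s)\ \land\ \mathit{ImplInv}(\sigma_i).
\end{aligned}
\]
The first conjunct asks for equal $\mathit{ds}$, $\mathit{cs}$ and $\ifl$, for stacks that correspond up to regOps, and for registers $r_\ell$ and $\hat r_\ell$ that give the entry counts recorded in $H$. With registers read after their pending updates, this is the equation $\summ{\sigma_s}=\summ{\sigma_i}$.

The other two conjuncts are invariants for the proof to supply. We take each to say that the state is reachable. Every invariant holds on reachable states, so any other choice gives the same relation on those states.

\begin{theorem}[Bisimulation; Sung et al.~\cite{sung}]
\label{thm:main}
In the model of \S\ref{sec:background}, assume $\Ralloc(P_s,P_i)$, $\mathsf{Allocatable}(P_s)$, $\mathsf{UniqueLoopIds}(P_s)$ and $\mathsf{UniqueInstrIds}(P_s)$. Fix common initial states $\sigma_{s_0}$ and $\sigma_{i_0}$. Then:
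\begin{enumerate}
\item $\sigma_{s_0}\sim\sigma_{i_0}$.
\item If $\sigma_s\sim\sigma_i$ and $\sigma_s\to\sigma_s'$, then $\sigma_i\to^*\sigma_i'$ for some $\sigma_i'$ with $\sigma_s'\sim\sigma_i'$.
\item If $\sigma_s\sim\sigma_i$ and $\sigma_i\to\sigma_i'$, then $\sigma_s\to^*\sigma_s'$ for some $\sigma_s'$ with $\sigma_s'\sim\sigma_i'$.
\end{enumerate}
In (2) and (3), the two sides take the same core steps and differ only by regOps.
\end{theorem}

\begin{proof}
Clause (1) is part of Lemma~\ref{lem:entries}. Steps preserve reachability, so for the other clauses we need only compare summaries. Three facts hold whenever $\sigma_s\sim\sigma_i$.
\begin{itemize}
\item[(i)] \emph{A regOp preserves the summary.} It does not move the erased position, and by Lemma~\ref{lem:entries} it does not change $n$ or $\hat n$.
\item[(ii)] \emph{The same core step, taken on both sides, gives equal summaries.} Its effect on the core state is common by (A1), and its effect on $n$ and $\hat n$ is common by Lemma~\ref{lem:entries}.
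\item[(iii)] \emph{The same Commit and Retire steps are enabled on both sides. So are the same Control and Issue steps of any engine whose next item in $\sigma_i$ is not a regOp.} Apart from the issue test, these rules consult only the core state. An instruction with no dependency passes both issue tests. For any other instruction, Lemma~\ref{lem:test} turns both tests into \eqref{eq:common}, which depends only on the summary.
\end{itemize}
For (2), suppose that engine $e$ takes the specification step. In the implementation, let $e$ first execute the finitely many regOps in front of it. By (i), the resulting state is still related to $\sigma_s$. By (iii), $e$ can now take the same step, and by (ii) the results are related.

For (3), a regOp is answered by no step, using (i). A core step is answered by the same step, using (iii) and (ii).
\end{proof}

\subsection{Divergent Control Flow}

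Engines that disagree on guards or trip counts need no separate treatment. In \eqref{eq:common}, $\hat n_e(S)$ and $m$ come from the consumer's engine and $q$ comes from the producer's. The proof assumes no relation between them. If the producer never runs often enough, \eqref{eq:common} stays false in both systems.

\subsection{Consequences}

Under the hypotheses of Theorem~\ref{thm:main}, induction along a run shows that the two systems have the same sequences of core steps, and hence the same datapath traces. In particular, the implementation issues an instruction only when its dependency is satisfied.

Conversely, an engine can perform any core step that the specification allows once it has finished its own regOps. The implementation cannot execute regOps forever, because each one advances some engine within a finite block. So the allocation introduces neither deadlock nor an endless silent computation.

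\section{Threats to Validity}
\label{sec:threats}

\paragraph{Reading of the model.}
We worked from the published description and have not seen the Lean sources. That description gives $\Ralloc$ and $\mathit{MatchStates}$ in prose, and (A1)--(A4) are our explicit rendering of its \S\S5 and~7.3. Its text resets $\hat r_\ell$ on entry to the parent, while its figures do so just before $\ell$; (A3) allows both. We read registers after their pending updates because a register lags behind $H$ between a loop entry and the increment that follows it.

\paragraph{Verification scope.}
Our proof is on paper, and its length cannot be compared directly with a count of Lean lines. The simplification we claim is in structure: Lemmas~\ref{lem:entries}--\ref{lem:test} are all that must be known about reachable states, and each examines one system at a time. Like the original theorem, ours does not cover counter overflow, non-allocatable dependencies, or the per-engine allocation and optimizations of~\cite[\S6]{sung}.

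\section{Related Work}
\label{sec:related}

\paragraph{The original proof}
The algorithm, the model and the theorem are due to Sung et al.~\cite{sung}, and two of our steps start from their informal explanations. Their \S5.2 explains the threshold in each allocatable case, and the subtraction in Lemma~\ref{lem:test} proves those three formulas together. Their \S5.5 justifies the semaphore decoding by noting that the retirement counts within a body differ by at most one. The periodic word in Lemma~\ref{lem:retire} is another form of that fact. What we add to their published account is the elimination of semaphores and retirement counts through \eqref{eq:q}, the resulting common test, and a complete written proof.

\paragraph{Counter-based synchronization}
Waiting for a monotone counter to reach a value goes back to the eventcounts of Reed and Kanodia~\cite{reed}. Midkiff and Padua~\cite{midkiff} studied compiler-generated synchronization for dependencies in parallel loops.

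\paragraph{Simulation techniques}
Our general proof devices are standard. Relating two systems through maps into a common one is familiar from coalgebra~\cite{rutten}, and state maps that allow stuttering are the refinement mappings of Abadi and Lamport~\cite{abadi}. Completing pending work before reading a state follows the flushing idea of Burch and Dill~\cite{burch}. We use no theorem from these works.

\paragraph{Checking accelerator kernels}
AccelSync~\cite{accelsync} and SentryWard~\cite{sentryward} verify the synchronization of a given kernel after unrolling it for a fixed configuration. Theorem~\ref{thm:main} instead concerns one allocation scheme, for all allocatable programs and all trip counts.

\section{Conclusion}

We reproved the bisimulation theorem for per-loop semaphore allocation under its four original hypotheses. The retirements from a loop body form a prefix of a periodic word, and the length of that prefix can be read from state that the specification and the implementation share. Both issue tests compare this length with the same number, and all other core rules are identical in the two systems.

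\end{document}
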